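\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\usepackage[T1]{fontenc}

\newcommand{\proof}{\par\noindent{\it Proof}. \ignorespaces}
\newcommand{\eproof}{\hfill$\square$\par\bigskip}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bL}{{\bf L}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bg}{{\bf g}}
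\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bfxi}{{\boldsymbol{\xi}}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\im}{\mathop{\rm Im}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\cond}{\mathop{\rm cond}\nolimits}
\newcommand{\Res}{\mathop{\rm Res}\nolimits}
\newcommand{\Ker}{\mathop{\sf Ker}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Kreiss Matrix Theorem for\\ Linear Time Invariant Systems with Ports}
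\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kreiss matrix theorem is extended to linear time-invariant systems that exchange energy with an unknown passive load. Neither minimality nor any condition on the feedthrough term is assumed. For a system of order $n$, let $K$ be the supremum of the Kreiss constants of the matrices obtained by attaching one complex harmonic oscillator. If $K$ is finite, then the transient growth under all passive loads, including nonlinear and time-varying ones, is $O(n^2K^2)$, and this order is attained. Every well-posed interconnection with a linear time-invariant port-Hamiltonian load can then be brought to port-Hamiltonian form by a transformation with condition number $O(nK^2)$, whatever the order of the load. Conversely, a uniform bound of either kind forces $K$ to be finite. The system itself need not be port-Hamiltonian, but it becomes so after its port variables are changed by a relative amount $\epsilon$, with a transformation of condition number $O(nK^2/\epsilon)$.
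\end{abstract}

\noindent
{\bf Keywords:} port-Hamiltonian system, Kreiss matrix theorem, passivity, coupled stability, pseudospectrum, Kalman-Yakubovich-Popov inequality, nonminimal realization.

\noindent
{\bf AMS subject classification.} 93D09, 93B17, 15A60, 30J10.

\section{Introduction}\label{sec:intro}
This paper determines which linear time-invariant systems can be coupled to an arbitrary passive environment with uniformly bounded transients, and how well conditioned the port-Hamiltonian realizations of the coupled systems can be made.

\subsection{Port-Hamiltonian systems and passive loads}
We consider linear time-invariant (LTI) systems
\begin{equation}\label{sys}
\dot\bx=\bA\bx+\bB\bu,\qquad \by=\bC\bx+\bD\bu,
\end{equation}
with $\bA\in\C^{n\times n}$, $\bB,\bC^*\in\C^{n\times m}$, $\bD\in\C^{m\times m}$, and $n,m\ge1$. Signals are complex, also when the coefficients are real. Norms are Euclidean or spectral norms, and $\cond(\bT)=\|\bT\|\,\|\bT^{-1}\|$. The system is in \emph{port-Hamiltonian (pH) form}, with Hamiltonian $\frac12\|\bx\|^2$, if
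\begin{equation}\label{pH}
\bW=\begin{bmatrix}-\bA&-\bB\\ \bC&\bD\end{bmatrix}\quad\mbox{satisfies}\quad \bW+\bW^*\ge0 .
\end{equation}
Splitting $\bW$ into its Hermitian and skew-Hermitian parts gives the usual coefficients $\bA=\bJ-\bR$, $\bB=\bF-\bP$, $\bC=(\bF+\bP)^*$, $\bD=\bS+\bN$. The system \emph{has a pH realization} if a change of state $\bx\mapsto\bT\bx$ brings it to this form. This means that $\bQ=\bT^*\bT>0$ solves the Kalman-Yakubovich-Popov (KYP) inequality
\begin{equation}\label{KYP}
\begin{bmatrix}\bA^*\bQ+\bQ\bA&\bQ\bB-\bC^*\\ \bB^*\bQ-\bC&-(\bD+\bD^*)\end{bmatrix}\le0 .
\end{equation}
For a system without ports, pH form just means $\bA+\bA^*\le0$.

One seeks this structure mainly because the system is to become part of a larger network. We call the rest of the network the \emph{load}. If it is passive and stores the energy $\frac12E(\tau)$ at time $\tau$, then
\begin{equation}\label{load}
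0\le E(\tau)\le E(0)-2\re\int_0^\tau\bu^*\by\,dt .
\end{equation}
The load may be nonlinear, time-varying, or infinite-dimensional. An \emph{LTI pH load} is one of the form
\begin{equation}\label{LTIload}
\dot\bfxi=\bA_e\bfxi+\bB_e\by,\qquad -\bu=\bC_e\bfxi+\bD_e\by,
\end{equation}
of any finite order (possibly zero), whose coefficients satisfy (\ref{pH}). For such a load, (\ref{load}) holds with $E=\|\bfxi\|^2$. The interconnection is \emph{well-posed} if $\bI+\bD_e\bD$ is invertible. In that case we write $\cA$ for its state matrix, which acts on $(\bx,\bfxi)$.

If (\ref{sys}) has a pH realization, then $\|\bT\bx\|^2+E$ never exceeds its initial value, and $\diag(\bT,\bI)$ brings every $\cA$ to pH form. Both guarantees are uniform in the load, and their quality depends on $\|\bT\|$ and $\|\bT^{-1}\|$.

\subsection{Coupling a general LTI system to a load}
Beattie, Mehrmann, and Xu \cite{BeaMX22} construct $\bT$, when it exists, for systems that may be nonminimal and may have singular $\bD+\bD^*$. They observe that the construction can be very sensitive close to nonminimal systems, and they ask how the solutions of (\ref{KYP}) can be described by the pseudospectra of the system matrix. This suggests two questions. \emph{Which systems enjoy the two guarantees above? Can their quality be read off from pseudospectra, with constants that depend only on $n$?}

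To make these questions precise, we attach three numbers in $[1,\infty]$ to (\ref{sys}). The \emph{growth constant} $M$ is the smallest number such that
\begin{equation}\label{defM}
\|\bx(t)\|^2+E(t)\le M^2\left(\|\bx(0)\|^2+E(0)\right)
\end{equation}
for all $t\ge0$, all solutions of (\ref{sys}) with $\bu\in L^2(0,t)$, and all functions $E$ that satisfy (\ref{load}) on $[0,t]$. The \emph{realization constant} is
\[
\kappa=\sup_{\cA}\ \inf\left\{\cond(\bT):\ \bT\cA\bT^{-1}+(\bT\cA\bT^{-1})^*\le0\right\},
\]
where the supremum is over all well-posed interconnections with LTI pH loads. Here $\bT$ acts on the joint state and may depend on the load.

The third number involves only the simplest loads, the oscillators $\dot\xi=i\nu\xi-\bv^*\by$, $\bu=\bv\xi$, with $\bv\in\C^m$ and $\nu\in\R$. They lead to scaled versions of the system matrix,
\begin{equation}\label{osc}
\cA(\bv,\nu)=\begin{bmatrix}\bA&\bB\bv\\-\bv^*\bC&i\nu-\bv^*\bD\bv\end{bmatrix}\in\C^{(n+1)\times(n+1)} .
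\end{equation}
The \emph{Kreiss constant of the system} is
\[
K=\sup_{\bv,\nu}\ \sup_{\re s>0}\ \re s\,\left\|(s\bI-\cA(\bv,\nu))^{-1}\right\|,
\]
with $K=\infty$ if one of the inverses does not exist. Equivalently, $K$ is the smallest number such that, for every $\epsilon>0$, the $\epsilon$-pseudospectra of all matrices (\ref{osc}) lie in the half plane $\re s\le K\epsilon$. We will show that $K$ controls both $M$ and $\kappa$.

\section{Passivity and resolvent conditions}\label{sec:main}
We recall the situation without ports before stating the general result. Throughout, $\C_+$ is the open right half plane, $\sigma=\re s$, and
\[
\cR(s)=(s\bI-\bA)^{-1},\qquad \bG(s)=\bD+\bC\cR(s)\bB,\qquad \bH(s)=\tfrac12\left(\bG(s)+\bG(s)^*\right).
\]
A matrix is \emph{stable} if its eigenvalues lie in the closed left half plane and the imaginary ones are semisimple. It is \emph{asymptotically stable} if they lie in the open left half plane. The letter $c$ denotes absolute constants, whose value may change from line to line.

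\subsection{Systems without ports}
Let $K_A=\sup_{s\in\C_+}\sigma\|\cR(s)\|$. Kreiss \cite{Kre59} proved that three properties of a family of matrices of fixed order are equivalent: a uniform bound on $K_A$, a uniform bound on $\|e^{t\bA}\|$ for $t\ge0$, and the existence of uniformly well-conditioned transformations to pH form. The sharp dependence of the growth on $n$ is due to LeVeque and Trefethen and to Spijker.

\begin{theorem}[\cite{Kre59,LeVT84,Spi91}]\label{thm:kreiss}
For every $\bA\in\C^{n\times n}$ one has $K_A\le\sup_{t\ge0}\|e^{t\bA}\|\le e\,n\,K_A$.
\end{theorem}

A bound of the same order for general bounded holomorphic functions of a matrix was obtained by Vitse \cite{Vit05}, in discrete time. Applied to an interconnection, these results give constants that grow with the order of the load, and they do not cover time-varying loads.

\subsection{Systems with ports}
Our main result is the following.

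\begin{theorem}\label{thm:main}
For every system (\ref{sys}) one has
\begin{equation}\label{mainbounds}
K\le M\le c\,n^2K^2\qquad\mbox{and}\qquad K\le\kappa\le c\,n\,K^2,
\end{equation}
with an absolute constant $c$. The three numbers are finite if and only if the following conditions hold.
\begin{enumerate}
\item[(a)] $\bA$ is stable and $\bG$ is positive real, i.e., $\bH(s)\ge0$ on $\C_+$.
\item[(b)] $\Ker\bH(1)\subseteq\Ker\bB\cap\Ker\bC^*$.
\item[(c)] For the spectral projector $\bP_j$ of each imaginary eigenvalue $i\omega_j$ of $\bA$,
\[
\Ker(\bC\bP_j\bB)\subseteq\Ker(\bP_j\bB)\cap\Ker(\bP_j^*\bC^*).
\]
\end{enumerate}
\end{theorem}

The upper bound for $M$ has the correct order in $n$ and $K$ jointly, and the exponent of $n$ in the bound for $\kappa$ cannot be lowered. Since $\|e^{t\cA}\|\le\kappa$ for all LTI pH loads, time-varying loads can be worse than all of these by a factor of order $n$.

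That stability under all passive loads forces a positive real transfer function goes back to Colgate and Hogan \cite{ColH88}; see \cite{KhoS18} for converse passivity theorems for input-output maps. Such statements do not see uncontrollable or unobservable states. The solvability of (\ref{KYP}) for nonminimal systems is studied in \cite{BeaMX22,CheGH23,Hug17}, and robust or well-conditioned choices among the solutions for minimal systems in \cite{BeaMV19,MehV20}. We are not aware of earlier bounds such as (\ref{mainbounds}). They do not involve $m$, the size of the coefficients, a passivity margin, or the distance to a nonminimal system.

We first express $K$ through the coefficients. Suppose that $K_A<\infty$ and $\bH\ge0$ on $\C_+$. For $s\in\C_+$ let $k_B(s)$ and $k_C(s)$ be the smallest nonnegative numbers such that
\begin{equation}\label{kBC}
\sigma\|\cR(s)\bB\bv\|^2\le k_B(s)^2\,\bv^*\bH(s)\bv,\qquad
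\sigma\|\cR(s)^*\bC^*\bv\|^2\le k_C(s)^2\,\bv^*\bH(s)\bv
\end{equation}
for all $\bv$, or $\infty$ if there is no such number. Denote their suprema over $\C_+$ by $K_B$ and $K_C$. With the identity in place of $\bH(s)$, these would be the resolvent conditions of Weiss \cite{Wei91} for control and observation operators.

\begin{lemma}\label{lem:three}
$K$ is finite if and only if $K_A<\infty$, $\bH\ge0$ on $\C_+$, and $K_B,K_C<\infty$. In this case
\begin{equation}\label{Kequiv}
\max\{1,K_A,\tfrac12K_B,\tfrac12K_C\}\le K\le K_A+\sup_{s\in\C_+}\max\{1,k_B(s)\}\max\{1,k_C(s)\}.
\end{equation}
\end{lemma}
\proof
Taking $\bv=0$ gives $K\ge\max\{1,K_A\}$, so we may assume $K_A<\infty$. The Schur complement of $s\bI-\bA$ in $s\bI-\cA(\bv,\nu)$ is $\delta=s-i\nu+\bv^*\bG(s)\bv$, and for $\delta\neq0$,
\begin{equation}\label{schur}
(s\bI-\cA(\bv,\nu))^{-1}=\begin{bmatrix}\cR(s)&0\\0&0\end{bmatrix}
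+\frac1\delta\begin{bmatrix}\cR(s)\bB\bv\\1\end{bmatrix}\begin{bmatrix}-\bv^*\bC\cR(s)&1\end{bmatrix}.
\end{equation}
The minimum of $|\delta|$ over $\nu$ is $|\sigma+\bv^*\bH(s)\bv|$. If $K<\infty$, then this does not vanish for any multiple of $\bv$, so $\bH(s)\ge0$. The upper right block of (\ref{schur}), for the vector $r\bv$, gives
\[
\sigma r\|\cR(s)\bB\bv\|\le K\left(\sigma+r^2\bv^*\bH(s)\bv\right),\qquad r>0 .
\]
Optimizing over $r$ yields $K_B\le2K$. The lower left block yields $K_C\le2K$.

Conversely, by (\ref{kBC}) the column in (\ref{schur}) has squared norm at most $\max\{1,k_B(s)\}^2|\delta|/\sigma$. The same holds for the row with $k_C(s)$, and the upper bound follows.
\eproof

Theorem~\ref{thm:main} cannot be proved by constructing a good solution of (\ref{KYP}), as the next example shows. For $\epsilon=0$, the obstruction is the interaction between a lossless and an uncontrollable part that is described in \cite{Hug17}.

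\begin{example}\label{ex:gap}{\rm
For $0\le\epsilon\le1$ let
\[
\bA=\begin{bmatrix}-\epsilon&1\\-\epsilon&-1\end{bmatrix},\qquad \bB=\bC^*=\begin{bmatrix}1\\0\end{bmatrix},\qquad \bD=\epsilon .
\]
With $Z(s)=s+\epsilon+\epsilon/(s+1)$ we have $\bG=\epsilon+1/Z$ and
\[
\cR(s)=\begin{bmatrix}0&0\\0&\frac1{s+1}\end{bmatrix}+\frac1{Z(s)}\begin{bmatrix}1\\ \frac{-\epsilon}{s+1}\end{bmatrix}\begin{bmatrix}1&\frac1{s+1}\end{bmatrix}.
\]
Since $\re Z\ge\sigma$, it follows that $\bH\ge\sigma/|Z|^2$, $K_A\le3$, and $K_B,K_C\le\sqrt2$. Hence $K\le5$ for all $\epsilon$.

For $\epsilon=0$, inequality (\ref{KYP}) forces $\bQ\bB=\bC^*$, so $\bQ=\diag(1,q)$. Then $\bA^*\bQ+\bQ\bA$ has determinant $-1$, so there is no Hermitian solution.

For $\epsilon>0$ the system is minimal, and $\diag(1,1/\epsilon)$ solves (\ref{KYP}) strictly. Let $\bQ_\epsilon>0$ be any solutions. As $\epsilon\to0$ we have $\|\bQ_\epsilon\|\to\infty$, since a limit point would be a solution for $\epsilon=0$. Testing (\ref{KYP}) with $(\bx,1)$, where $\bx=\cR(1)\bB$, gives $\bx^*\bQ_\epsilon\bx\le\bH(1)$, so the smallest eigenvalue of $\bQ_\epsilon$ stays bounded. Thus $\cond(\bQ_\epsilon)\to\infty$, while $M$ and $\kappa$ remain bounded by Theorem~\ref{thm:main}.
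}\end{example}

\begin{remark}\label{rem:shift}{\rm
Replacing $\bA$ by $\bA-\epsilon\bI$, $\epsilon>0$, replaces $\cR(s)$ and $\bH(s)$ by $\cR(s+\epsilon)$ and $\bH(s+\epsilon)$. This does not increase $K_A$, $K_B$, or $K_C$. The upper bounds below use $K$ only through these three numbers, so we can prove them for asymptotically stable $\bA$ and pass to a limit.
}\end{remark}

The remaining sections are arranged as follows. Section~\ref{sec:mirror} transfers the estimates (\ref{kBC}) to the left half plane, which is the main step. Section~\ref{sec:loads} derives (\ref{mainbounds}) and discusses its sharpness. Section~\ref{sec:own} proves the characterization by (a)--(c) and returns to pH realizations of the uncoupled system.

\section{Resolvent estimates in the left half plane}\label{sec:mirror}
Our assumptions concern $\cR$ in $\C_+$, whereas contour integrals around the spectrum need values in the left half plane. We show that the estimates at $s$ remain true at the mirror point $-\bar s$, up to a factor $c/|\Theta(s)|$. Here $\Theta$ is a \emph{Blaschke product}, i.e., a finite product of factors $(s-\mu)/(s+\bar\mu)$ with $\mu\in\C_+$. The number of factors, its degree, is $O(n)$.

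\subsection{Reflection of rational functions}
In the next lemma it is essential that $\Theta$ depends only on the poles, because the function $f$ will vary with $s$. The proof uses the Beurling--Carleson entropy of a finite subset of the circle, which is a standard tool for functions of power growth \cite{Car52,Kor75}. For Green functions and harmonic measure, see \cite{Ran95}.

\begin{lemma}\label{lem:reflect}
Let $\lambda_1,\ldots,\lambda_n$ lie in the open left half plane, and set $c_0=64e^4\pi^8$. There is a Blaschke product $\Theta$ of degree at most $6n$, vanishing at all $-\bar\lambda_j$, with the following property. Let $s\in\C_+$ with $\Theta(s)\ne0$, and let $f(p)=q(p)/\prod_j(p-\lambda_j)$, where $q$ is a polynomial of degree at most $n$. If
\[
|f(p)|\le L\,\frac{|p+\bar s|}{\re p}\quad\mbox{for all }p\in\C_+,\qquad\mbox{then}\qquad |f(-\bar s)|\le\frac{c_0L}{|\Theta(s)|}.
\]
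\end{lemma}
\proof
We may assume that $L=1$ and $f(-\bar s)\neq0$.

\emph{Construction of $\Theta$.}
Write $\lambda_j=-\alpha_j+i\beta_j$. Let $a_1,\ldots,a_l$ be the distinct points among $i\beta_1,\ldots,i\beta_n,\infty$, in cyclic order, and put $a_{l+1}=a_1$. Then $2\le l\le n+1$. With the convention $1/(p-\infty)=0$, define
\[
\psi_k(p)=\frac1{p-a_k}-\frac1{p-a_{k+1}},\qquad \psi=\sum_{k=1}^l\psi_k^2 .
\]
On the imaginary axis each $\psi_k$ is imaginary, so there $\psi=-\sum_k|\psi_k|^2$. The function $\psi$ has $l-1$ double poles and behaves like $2/p^2$ at infinity. It therefore has $2l-4$ zeros, and these are symmetric about the axis. Let $\theta$ be the Blaschke product formed from the zeros in $\C_+$, and set
\[
b(s)=\prod_{j=1}^n\frac{s+\bar\lambda_j}{s-\lambda_j},\qquad \Theta=b^4\theta^2 .
\]
The degree of $\Theta$ is at most $4n+2(n-1)$.

Now fix $s$ and use the coordinate $z=z(p)=(p-s)/(p+\bar s)$. It maps $\C_+$ to the unit disc, $s$ to $0$, $-\bar s$ to $\infty$, and $\infty$ to $1$. The function $\tilde f(z)=f(p)$ satisfies
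\begin{equation}\label{disc}
|\tilde f(z)|\le\frac{2|1-z|}{1-|z|^2}\le\frac4{1-|z|^2},\qquad|z|<1 .
\end{equation}
Its poles, counted with multiplicity, are among the points $z_j=z(\lambda_j)$, and $\prod_j|z_j|=1/|b(s)|$. The points $\zeta_k=z(a_k)$ divide the unit circle into arcs. Let $2\pi w_k$ be the length of the arc from $\zeta_k$ to $\zeta_{k+1}$, and let ${\mathcal E}=\sum_kw_k\log(1/w_k)$.

\emph{A bound in terms of ${\mathcal E}$.}
Let $U$ be the complement in the Riemann sphere of the union of the discs $|2z-\zeta_k|\le1$. This union is starlike about $0$ and lies in the closed unit disc. So $U$ is a simply connected domain that contains $\infty$ and all $z_j$. Let $g_U$ be its Green function and $\omega_U$ its harmonic measure at $\infty$. Since $\log|\tilde f|-\sum_jg_U(\cdot,z_j)$ is subharmonic and bounded above in $U$,
\begin{equation}\label{maxpr}
\log|f(-\bar s)|\le\int_{\partial U}\log|\tilde f|\,d\omega_U+\sum_{j=1}^ng_U(z_j,\infty).
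\end{equation}

To estimate the sum, we compute
\[
|z_j|^2-1=\frac{4\sigma\alpha_j}{|\lambda_j+\bar s|^2},\qquad
|z_j-1|=\frac{2\sigma}{|\lambda_j+\bar s|},\qquad
|z_j-z(i\beta_j)|\le\frac{2\alpha_j}{|\lambda_j+\bar s|}.
\]
Both $1$ and $z(i\beta_j)$ are among the $\zeta_k$. Hence $|z_j-\zeta_k|^2\le|z_j|^2-1$ for some $k$, and for this $k$,
\[
|2z_j-\zeta_k|^2=2|z_j|^2-1+2|z_j-\zeta_k|^2\le4|z_j|^2-3\le|z_j|^8 .
\]
Comparing $U$ with the exterior of the $k$th disc gives $g_U(z_j,\infty)\le\log|2z_j-\zeta_k|\le4\log|z_j|$.

To estimate the integral, parameterize the $k$th circle by $z=\zeta_ke^{i\varphi}\cos\varphi$, $|\varphi|\le\pi/2$. The same comparison shows that $d\omega_U\le d\varphi/\pi$ on the part of this circle that belongs to $\partial U$. There $1-|z|^2=\sin^2\varphi\ge(\varphi/\pi)^2$. If $z\neq0$ and $|\varphi|$ exceeds half the angle from $\zeta_k$ to its neighbor in that direction, then $z$ is interior to the neighboring disc. So the $k$th arc accounts for two parameter intervals, each contained in $0\le|\varphi|\le\pi w_k$. By (\ref{disc}),
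\[
\int_{\partial U}\log|\tilde f|\,d\omega_U\le\log4+\sum_{k=1}^l\frac4\pi\int_0^{\pi w_k}\log\frac\pi\varphi\,d\varphi=\log4+4+4{\mathcal E}.
\]
Thus (\ref{maxpr}) gives
\begin{equation}\label{entbound}
|f(-\bar s)|\le4e^4\,e^{4{\mathcal E}}\,|b(s)|^{-4}.
\end{equation}

\emph{A bound for ${\mathcal E}$.}
The differential $\psi_k\,dp$ is determined by its two simple poles and their residues. Therefore
\[
\tilde\psi(z):=\psi(p)\Big(\frac{dp}{dz}\Big)^2=\sum_{k=1}^l\tilde\psi_k(z)^2,\qquad
\tilde\psi_k(z)=\frac{\zeta_k-\zeta_{k+1}}{(z-\zeta_k)(z-\zeta_{k+1})},
\]
and $|\tilde\psi|=\sum_k|\tilde\psi_k|^2$ on the unit circle. Let $\eta=1-\max_kw_k>0$. On the $k$th arc, $|\tilde\psi_k|$ is smallest at the midpoint, so on that arc
\[
|\tilde\psi|^{1/2}\ge\cot\frac{\pi w_k}2\ge\frac{2(1-w_k)}{\pi w_k}\ge\frac{2\eta}{\pi w_k}.
\]
The chord of a longest arc has length at most $2\pi\eta$, and the other chords together have length at most $2\pi\eta$. Hence $|\tilde\psi(0)|\le(4\pi\eta)^2$. The moduli of the zeros of $\tilde\psi$ in the unit disc have product $|\theta(s)|$, and there are no poles in the open disc. Jensen's formula gives
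\[
2\log\frac{2\eta}\pi+2{\mathcal E}\le\frac1{2\pi}\int_0^{2\pi}\log|\tilde\psi(e^{i\varphi})|\,d\varphi\le2\log(4\pi\eta)-\log|\theta(s)| .
\]
So $e^{\mathcal E}\le2\pi^2|\theta(s)|^{-1/2}$. Inserting this in (\ref{entbound}) proves the assertion.
\eproof

To apply the lemma to (\ref{kBC}), note that $\bv^*\bH\bv$ is a nonnegative harmonic function. Harnack's inequality gives
\begin{equation}\label{harnack}
\bH(p)\le\frac{|p+\bar s|^2}{\sigma\re p}\,\bH(s),\qquad p,s\in\C_+ .
\end{equation}

\begin{corollary}\label{cor:mirror}
Let $\bA$ be asymptotically stable, let $K<\infty$, and let $\Theta$ be the Blaschke product of Lemma~\ref{lem:reflect} for the eigenvalues of $\bA$. For $s\in\C_+$ with $\Theta(s)\ne0$ and all $\bv$,
\begin{align*}
\sigma|\Theta(s)|\,\|\cR(-\bar s)\|&\le c_0K_A,\\
\sigma|\Theta(s)|^2\|\cR(-\bar s)\bB\bv\|^2&\le c_0^2K_B^2\,\bv^*\bH(s)\bv,\\
\sigma|\Theta(s)|^2\|\cR(-\bar s)^*\bC^*\bv\|^2&\le c_0^2K_C^2\,\bv^*\bH(s)\bv .
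\end{align*}
\end{corollary}
\proof
Let $\bw$ be a unit vector. By (\ref{kBC}) and (\ref{harnack}), the function $f(p)=\bw^*\cR(p)\bB\bv$ satisfies the hypothesis of Lemma~\ref{lem:reflect} with $L^2=K_B^2\,\bv^*\bH(s)\bv/\sigma$. This gives the second inequality. The third follows in the same way from $f(p)=\bv^*\bC\cR(p)\bw$. For the first, take $f(p)=\bw_1^*\cR(p)\bw_2$ with unit vectors $\bw_1,\bw_2$ and $L=K_A/\sigma$, using $|p+\bar s|\ge\sigma$.
\eproof

\subsection{Contour integrals}
For a matrix function $\Psi$ with finitely many poles in $\C_+$, let $\Res_+\Psi$ be the sum of its residues there. If $\Psi$ is rational, has no imaginary poles, and is $O(|s|^{-2})$ at infinity, then
\begin{equation}\label{axis}
\frac1{2\pi}\int_{\R}\Psi(i\omega)\,d\omega=-\Res_+\Psi .
\end{equation}
The area estimate in the following proof is of the kind used by Dyn'kin \cite{Dyn00}.

\begin{lemma}\label{lem:contour}
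Let $\Theta$ be a Blaschke product of degree $d\ge1$. Let $\Psi$ be holomorphic in $\C_+$ away from the zeros of $\Theta$, with $\|\Psi(s)\|\le L/(\sigma|\Theta(s)|)$. Then $\|\Res_+\Psi\|\le6dL$.
\end{lemma}
\proof
For all but finitely many $r\in(0,1)$, the set $\{|\Theta|\le r\}$ is a smoothly bounded compact subset of $\C_+$. It contains all poles of $\Psi$, so
\[
2\pi r\,\|\Res_+\Psi\|\le L\int_{|\Theta|=r}\frac{|ds|}\sigma .
\]
Multiply by $1-r$ and integrate over $r$. The coarea formula gives
\[
\frac\pi3\,\|\Res_+\Psi\|\le L\iint_{\C_+}\frac{1-|\Theta|}\sigma\,|\Theta'|\,d\sigma\,d\omega .
\]
We have $1-|\Theta(\sigma+i\omega)|\le\int_0^\sigma|\Theta'(t+i\omega)|\,dt$. By the inequalities of Cauchy--Schwarz and Hardy, the double integral is therefore at most $2\iint_{\C_+}|\Theta'|^2$. This equals $2\pi d$, because $\Theta$ covers the unit disc $d$ times.
\eproof

\section{Interconnection with passive loads}\label{sec:loads}
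Every oscillator is an LTI pH load, so $\|e^{t\cA(\bv,\nu)}\|\le\min\{M,\kappa\}$ for $t\ge0$. Taking Laplace transforms gives $K\le M$ and $K\le\kappa$. For the upper bounds in (\ref{mainbounds}) we assume $K<\infty$.

\subsection{The case of general loads}
For an input $\bu\in L^2(0,\infty)$ with compact support, let $\by_\bu$ be the output for $\bx(0)=0$, and set
\[
q(\bu)=2\re\int_0^\infty\bu^*\by_\bu\,d\tau,\qquad S(\tau)=q(1_{[0,\tau]}\bu).
\]
If $\hat\bu$ is the Laplace transform of $\bu$, then Plancherel's theorem and an integration by parts give
\begin{equation}\label{planch}
\frac1\pi\int_\R(\hat\bu^*\bH\hat\bu)(\sigma+i\omega)\,d\omega
=2\re\int_0^\infty e^{-2\sigma\tau}\bu^*\by_\bu\,d\tau
=2\sigma\int_0^\infty e^{-2\sigma\tau}S(\tau)\,d\tau
\end{equation}
for $\sigma>0$. Letting $\sigma\to0$ shows that $q\ge0$, so $q^{1/2}$ is a seminorm. A positive definite solution of (\ref{KYP}) would bound the state reached at time $t$ in terms of $S(t)$. The resolvent condition gives a bound in terms of the maximum of $S$ up to time $t$.

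\begin{lemma}\label{lem:peak}
Let $K<\infty$, $\bu\in L^2(0,t)$, and $N^2=\max_{0\le\tau\le t}S(\tau)$. Then
\[
\Big\|\int_0^te^{\tau\bA^*}\bC^*\bu(\tau)\,d\tau\Big\|\le c\,nK_C\,N,\qquad
\Big\|\int_0^te^{(t-\tau)\bA}\bB\bu(\tau)\,d\tau\Big\|\le c\,nK_B\,N .
\]
\end{lemma}
\proof
For fixed $\bu$ and $t$, the two integrals and $N$ depend continuously on $\bA$. By Remark~\ref{rem:shift} we may therefore assume that $\bA$ is asymptotically stable. Extend $\bu$ by zero. The expression (\ref{planch}) is then at most $N^2$ for every $\sigma>0$.

Fix $s\in\C_+$ and let $\Delta$ be the disc $|p-s|\le\sigma/2$. Harnack's inequality in the concentric disc of radius $\sigma$ gives $\bH(s)\le3\bH(p)$ on $\Delta$. The function $p\mapsto\hat\bu(p)^*\bH(s)\hat\bu(p)$ is subharmonic, and $\Delta$ lies in a vertical strip of width $\sigma$. Hence
\[
\frac{\pi\sigma^2}4\,(\hat\bu^*\bH\hat\bu)(s)\le3\iint_\Delta\hat\bu^*\bH\hat\bu\le3\pi\sigma N^2 .
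\]
By Corollary~\ref{cor:mirror}, the meromorphic function
\[
\Psi(s)=\cR(-\bar s)^*\bC^*\hat\bu(s)=-(s\bI+\bA^*)^{-1}\bC^*\hat\bu(s)
\]
satisfies $\|\Psi(s)\|\le\sqrt{12}\,c_0K_CN/(\sigma|\Theta(s)|)$. Moreover, $\Res_+\Psi=-\int_0^te^{\tau\bA^*}\bC^*\bu(\tau)\,d\tau$. The first inequality now follows from Lemma~\ref{lem:contour}.

For the second, apply the first to the dual system $(\bA^*,\bC^*,\bB^*,\bD^*)$ and the input $\tau\mapsto\bu(t-\tau)$. Passing to the dual system interchanges $K_B$ and $K_C$. Its input-output operator is the time-reversed adjoint of the original one, so its supply up to time $\tau$ is $q(1_{[t-\tau,t]}\bu)$. By the triangle inequality this is at most $\big(S(t)^{1/2}+S(t-\tau)^{1/2}\big)^2\le4N^2$.
\eproof

\begin{theorem}\label{thm:M}
If $K<\infty$, then $M\le e\,nK_A+(1+c\,nK_B)(1+c\,nK_C)$. In particular, $M\le c\,n^2K^2$.
\end{theorem}
\proof
Let $a=c\,nK_C$ and $b=c\,nK_B$ be the constants in Lemma~\ref{lem:peak}. Consider a solution on $[0,t]$ that satisfies (\ref{load}), with $\bx(0)=\bx_0$ and $E(0)=E_0$. Since $\by(\tau)=\by_\bu(\tau)+\bC e^{\tau\bA}\bx_0$, the first inequality of the lemma gives
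\[
E(\tau)+S(\tau)\le E_0+2aN\|\bx_0\|,\qquad0\le\tau\le t .
\]
Both terms on the left are nonnegative. Maximizing $S(\tau)$ gives $N^2\le E_0+2aN\|\bx_0\|$, so $N\le r:=\sqrt{E_0}+2a\|\bx_0\|$. It follows that $E(t)\le E_0+2ar\|\bx_0\|\le r^2$. By Theorem~\ref{thm:kreiss} and the second inequality of the lemma, $\|\bx(t)\|\le e\,nK_A\|\bx_0\|+br$. Thus (\ref{defM}) holds with the constant $e\,nK_A+(1+b)(1+2a)$. The last assertion follows from Lemma~\ref{lem:three}.
\eproof

\begin{remark}\label{rem:tv}{\rm
Time-varying oscillators already produce the full growth $M$. Indeed, in (\ref{defM}) it suffices to consider equality on the right of (\ref{load}), and $E>0$ after an arbitrarily small increase of $E(0)$. Such a solution is generated by the oscillator with $\xi=\sqrt E$, $\bv=\bu/\xi$, and $\nu=\im(\bu^*\by)/E$. So for the family (\ref{osc}), a resolvent bound with frozen parameters controls arbitrarily fast variations of the parameters.
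}\end{remark}

\subsection{The case of LTI pH loads}\label{sec:LTI}
To pass from estimates to transformations we use a theorem of Paulsen. For a matrix-valued function $\Phi=[\Phi_{ij}]$ and a square matrix $\bZ$, write $\Phi(\bZ)$ for the block matrix $[\Phi_{ij}(\bZ)]$.

\begin{theorem}[{\cite[Chapter 9]{Pau02}}]\label{thm:paulsen}
Suppose that $\|\Phi(\bZ)\|\le L\max_{|z|\le1}\|\Phi(z)\|$ for all square matrix polynomials $\Phi$ of all sizes. Then there is an invertible $\bT$ with $\cond(\bT)\le L$ and $\|\bT\bZ\bT^{-1}\|\le1$.
\end{theorem}

\begin{theorem}\label{thm:kappa}
Let $K<\infty$. For every well-posed interconnection of (\ref{sys}) with an LTI pH load there is an invertible $\bT$ with $\cond(\bT)\le c\,nK^2$ such that $\bT\cA\bT^{-1}=\bJ-\bR$, where $\bJ=-\bJ^*$ and $\bR=\bR^*\ge0$.
\end{theorem}
\proof
We split the resolvent of $\cA$ on the imaginary axis into two terms. One factors through a positive semidefinite function. The other has no poles in the left half plane except at eigenvalues of $\bA$.

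\emph{The resolvent of $\cA$.}
Define the rational matrix function $\cY(s):(\bd,\bg)\mapsto(\bu,\bfxi)$ by
\[
\by=\bG(s)\bu-\bd,\qquad s\bfxi=\bA_e\bfxi+\bB_e\by+\bg,\qquad-\bu=\bC_e\bfxi+\bD_e\by .
\]
Since $\bI+\bD_e\bD$ is invertible, $\cY$ is well defined and bounded at infinity. Condition (\ref{pH}) for the load gives $\sigma\|\bfxi\|^2\le-\re\bu^*\by+\re\bfxi^*\bg$. With $\Pi=\frac12(\cY+\cY^*)$ and $\Lambda(s)=\diag(\bH(s),\sigma\bI)\ge0$, this reads
\begin{equation}\label{YPR}
\cY^*\Lambda\cY\le\Pi\qquad\mbox{in }\C_+,
\end{equation}
at first outside a finite set. A scalar function with nonnegative real part cannot have a pole, so $\cY$ is holomorphic in $\C_+$. By (\ref{YPR}), the matrix $\bZ=\Lambda^{1/2}\cY\Lambda^{1/2}$ satisfies $\bZ^*\bZ\le\frac12(\bZ+\bZ^*)$, and hence
\begin{equation}\label{Ybound}
\|\Lambda^{1/2}\cY\Lambda^{1/2}\|\le1 .
\end{equation}
Eliminating $\bx=\cR(s)(\bB\bu+\bff)$ from $(s\bI-\cA)(\bx,\bfxi)=(\bff,\bg)$ gives
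\begin{equation}\label{clres}
(s\bI-\cA)^{-1}=\begin{bmatrix}\cR&0\\0&0\end{bmatrix}+\cB\cY\cC,\qquad
\cB=\begin{bmatrix}\cR\bB&0\\0&\bI\end{bmatrix},\quad
\cC=\begin{bmatrix}-\bC\cR&0\\0&\bI\end{bmatrix}.
\end{equation}
In particular, $\cA$ has no eigenvalues in $\C_+$.

Replacing $\bA$ and $\bA_e$ by $\bA-\epsilon\bI$ and $\bA_e-\epsilon\bI$ replaces $\cA$ by $\cA-\epsilon\bI$ and $\cY(s)$ by $\cY(s+\epsilon)$. Transformations with $\|\bT\|=1$ and $\cond(\bT)\le c\,nK^2$ form a compact set. By Remark~\ref{rem:shift} we may therefore assume that $\bA$ and $\cA$ are asymptotically stable and that $\cY$ has no poles in the closed right half plane.

Let $\Theta$ be as in Corollary~\ref{cor:mirror}. By that corollary, (\ref{kBC}), and (\ref{Kequiv}), each of the four matrices
\[
\bX=\cB(s),\quad\cB(-\bar s),\quad\cC(s)^*,\quad\cC(-\bar s)^*
\]
satisfies $\sigma|\Theta(s)|^2\,\bX^*\bX\le(2c_0K)^2\Lambda(s)$. Together with (\ref{Ybound}), this gives for any two of them
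\begin{equation}\label{product}
\|\bX_1\cY(s)\bX_2^*\|\le\frac{(2c_0K)^2}{\sigma|\Theta(s)|^2},\qquad s\in\C_+ .
\end{equation}

\emph{Two Gramians.}
We claim that
\begin{equation}\label{gram}
\Big\|\frac1\pi\int_\R(\cB\Pi\cB^*)(i\omega)\,d\omega\Big\|\le c\,nK^2,\qquad
\Big\|\frac1\pi\int_\R(\cC^*\Pi\cC)(i\omega)\,d\omega\Big\|\le c\,nK^2 .
\end{equation}
The integrands are positive semidefinite, so it suffices to bound the diagonal blocks. In both cases the lower block is $\frac1\pi\int\Pi_{22}\,d\omega$. This equals $\bI$, because $\cY_{22}$ is a diagonal block of the resolvent of the asymptotically stable matrix $\cA$. The upper blocks of the integrands are the Hermitian parts, on the axis, of the upper left blocks of the rational functions
\[
\cB(s)\cY(s)\cB(-\bar s)^*\qquad\mbox{and}\qquad\cC(-\bar s)^*\cY(s)\cC(s).
\]
These blocks are $O(|s|^{-2})$. So (\ref{gram}) follows from (\ref{axis}), (\ref{product}), and Lemma~\ref{lem:contour} applied with $\Theta^2$.

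\emph{Functions of $\cA$.}
Let $\Phi$ be a square rational matrix function that vanishes at infinity and satisfies $\|\Phi\|\le1$ in the closed left half plane. Insert $\cY=2\Pi-\cY^*$ in (\ref{clres}). Cauchy's formula gives
\[
\Phi(\cA)=\frac1\pi\int_\R\big(\Phi\otimes\cB\Pi\cC\big)(i\omega)\,d\omega
+\frac1{2\pi}\int_\R\Big(\Phi\otimes\big(\diag(\cR,0)-\cB\cY^*\cC\big)\Big)(i\omega)\,d\omega .
\]
The first integrand equals $(\bI\otimes\cB\Pi^{1/2})(\Phi\otimes\bI)(\bI\otimes\Pi^{1/2}\cC)$. By the Cauchy--Schwarz inequality and (\ref{gram}), the first term has norm at most $c\,nK^2$.

The adjoint of the second integrand is the restriction to the axis of the rational function
\[
\Psi(s)=\Phi(-\bar s)^*\otimes\Big(\diag\big(\cR(-\bar s)^*,0\big)-\cC(-\bar s)^*\cY(s)\cB(-\bar s)^*\Big).
\]
It is $O(|s|^{-2})$, since $\cY$ is bounded and $\cY_{22}$ vanishes at infinity. Its poles in $\C_+$ are zeros of $\Theta$. By Corollary~\ref{cor:mirror} and (\ref{product}), $\|\Psi(s)\|\le cK^2/(\sigma|\Theta(s)|^2)$. So (\ref{axis}) and Lemma~\ref{lem:contour} bound the second term by $c\,nK^2$ as well.

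Finally, let $\Phi_0$ be a matrix polynomial of norm at most one on the unit disc. Apply the bound just proved to $\Phi(s)=(1-\delta s)^{-1}\Phi_0\big(\frac{1+s}{1-s}\big)$ and let $\delta\downarrow0$. This shows that the Cayley transform $(\bI+\cA)(\bI-\cA)^{-1}$ satisfies the hypothesis of Theorem~\ref{thm:paulsen} with $L=c\,nK^2$. For the resulting $\bT$, the Cayley transform of $\bT\cA\bT^{-1}$ is a contraction. Equivalently, the Hermitian part of $\bT\cA\bT^{-1}$ is negative semidefinite.
\eproof

\subsection{Sharpness of the bounds}
The two factors $n$ in Theorem~\ref{thm:M} have different origins. One arises when the load extracts energy from uncontrollable states, the other when it uses this energy to excite unobservable states. Each reflects the gap between the peak gain and the $H^\infty$ norm of a system of order $n$, compare \cite{BoyD87}.

\begin{theorem}\label{thm:sharp}
For every $k\ge1$ there are systems (\ref{sys}) with complex coefficients, $n=2k+2$, $m=2$, and arbitrarily large finite $K$, such that $M\ge k^2K^2/500$.
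\end{theorem}
\proof
Let $g(t)=\sum_{j=1}^k(-1)^j\rho^je^{-\rho^jt}$. As $\rho\to\infty$, the terms concentrate on the disjoint intervals $(\rho^{-j-1/2},\rho^{-j+1/2})$, so $\int_0^\infty|g|\,dt\to k$.

The Laplace transform is $\hat g(s)=\sum_j(-1)^j\rho^j/(s+\rho^j)$. For $s\in\C_+$, at most one index satisfies $\rho^{-1/2}\le|s|/\rho^j<\rho^{1/2}$. The fractions with $|s|/\rho^j\ge\rho^{1/2}$ are within $\rho^{-1/2}$ of $0$, and those with $|s|/\rho^j<\rho^{-1/2}$ are within $\rho^{-1/2}$ of $1$. Since the signs alternate, $|\hat g|\le2+k\rho^{-1/2}$. Fix $\rho$ so large that $\int_0^\infty|g|\,dt\ge k/2$ and $|\hat g|\le3$ on $\C_+$.

Choose a real realization $g(t)=\bc^\top e^{t\bA_0}\be_1$ with $\bA_0\in\R^{k\times k}$ asymptotically stable. The first entry of the row $\phi(s)=\bc^\top(s\bI-\bA_0)^{-1}$ is $\hat g(s)$. By rescaling the other state coordinates we can arrange that $\|\phi\|\le4$ on $\C_+$. Let $\gamma\ge\sup_{s\in\C_+}\sigma\|(s\bI-\bA_0)^{-1}\|\ge1$ and $\Omega\in\R$, and consider
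\begin{align*}
\dot x_1&=\gamma\bc^\top\bw_1+u_1,&\dot\bw_1&=\bA_0\bw_1,&y_1&=x_1,\\
\dot x_2&=i\Omega x_2+u_2,&\dot\bw_2&=(\bA_0^\top+i\Omega\bI)\bw_2+\gamma\bc\,x_2,&y_2&=x_2 .
\end{align*}
Here $\bH(s)=\sigma\diag(|s|^{-2},|s-i\Omega|^{-2})$, $K_A\le5\gamma$, and
\[
k_C(s)^2=1+\gamma^2\|\phi(s)\|^2,\qquad k_B(s)^2=1+\gamma^2\|\phi(s-i\Omega)\|^2 .
\]
Since $\phi$ vanishes at infinity, we can take $\Omega$ so large that, for each $s$, one of these two numbers is at most $2$. Lemma~\ref{lem:three} then gives $K\le(5+\sqrt{34})\gamma\le11\gamma$. It also gives $K\ge K_C/2$, which tends to infinity with $\gamma$.

Start with $\bw_1(0)=\be_1$ and all other states zero. Let $(h_1,h_2)$ be a smooth curve on the unit sphere of $\C^2$, and set
\[
r(\tau)=\gamma\int_0^\tau g\,\re h_1\,dt,\qquad x_1=rh_1,\qquad x_2=rh_2 .
\]
The state equations determine the inputs, and $2\re\bu^*\by=2r\dot r-2\gamma\,rg\re h_1=0$. So (\ref{load}) holds with $E=0$. The first entry of $\bw_2(t)$ is
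\[
\gamma\int_0^te^{i\Omega(t-\tau)}g(t-\tau)\,r(\tau)h_2(\tau)\,d\tau .
\]
As the sphere is connected, we can let $(h_1,h_2)$ converge almost everywhere to $({\rm sign}\,g(\tau),0)$ on $[0,t/2]$ and to $(0,e^{-i\Omega(t-\tau)}\,{\rm sign}\,g(t-\tau))$ on $[t/2,t]$. This entry then converges to $\gamma^2(\int_0^{t/2}|g|\,d\tau)^2$. Letting $t\to\infty$ gives $M\ge\gamma^2k^2/4\ge k^2K^2/484$.
\eproof

\begin{remark}\label{rem:STW}{\rm
There is no bound $\kappa\le C(K)\,n^\alpha$ with $\alpha<1$ and a nondecreasing function $C$, even for $\bB=0$, $\bC=0$, $\bD=0$. By \cite{SpiTW03}, for each $\epsilon>0$ there are $L,\delta>0$ and matrices $\bZ$ of every order $n\ge2$ such that $\|(\bI-w\bZ)^{-1}\|\le L/(1-|w|)$ for $|w|<1$ and $\sup_j\|\bZ^j\|\ge\delta n^{1-\epsilon}$. Cauchy's estimate gives $\|\bZ\|\le4L$. After a rotation of $\bZ$ we can form $\bA=(\bZ-\bI)(\bZ+\bI)^{-1}$, and
\[
\cR(s)=\frac1{1+s}\Big(\bI+(1+w)\bZ(\bI-w\bZ)^{-1}\Big),\qquad w=\frac{1-s}{1+s}.
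\]
Hence $K=K_A\le1+4L^2$. Any $\bT$ that brings $\bA$ to pH form turns $\bZ$ into a contraction, so $\kappa\ge\delta n^{1-\epsilon}$.
}\end{remark}

\section{Port-Hamiltonian realizations of the uncoupled system}\label{sec:own}
\subsection{Algebraic conditions}
The following lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:alg}
$K$ is finite if and only if conditions (a)--(c) of Theorem~\ref{thm:main} hold.
\end{lemma}
\proof
Write $\bG_j=\bC\bP_j\bB$. If $K<\infty$, then (a) follows from Lemma~\ref{lem:three} and Theorem~\ref{thm:kreiss}, and (b) follows from (\ref{kBC}) at $s=1$. Multiply (\ref{kBC}) at $s=i\omega_j+\sigma$ by $\sigma$ and let $\sigma\to0$. This gives
\[
\|\bP_j\bB\bv\|^2\le K_B^2\re\bv^*\bG_j\bv,\qquad\|\bP_j^*\bC^*\bv\|^2\le K_C^2\re\bv^*\bG_j\bv,
\]
and hence (c).

Conversely, assume (a)--(c). Then $\cR(s)=\cR_0(s)+\sum_j\bP_j/(s-i\omega_j)$, where $(s+1)\cR_0(s)$ is bounded on $\C_+$. For a positive real function, the residues $\bG_j$ at the imaginary poles are Hermitian positive semidefinite, and removing these poles leaves a positive real function \cite{AndV73}. Together with (\ref{harnack}), this gives
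\[
\bH(s)\ge\frac\sigma{|s-i\omega_j|^2}\,\bG_j,\qquad\bH(s)\ge\frac\sigma{|s+1|^2}\,\bH(1).
\]
By (c), $\|\bP_j\bB\bv\|^2$ is bounded by a multiple of $\bv^*\bG_j\bv$. By (b), $\|\bB\bv\|^2$ is bounded by a multiple of $\bv^*\bH(1)\bv$. Estimating $\cR(s)\bB\bv$ term by term shows that $K_B<\infty$. In the same way $K_C<\infty$, and Lemma~\ref{lem:three} applies.
\eproof

In two standard cases, the existence of a pH realization is therefore itself a pseudospectral property.

\begin{corollary}\label{cor:regular}
Let (\ref{sys}) have real coefficients, and suppose that it is minimal or that $\bD+\bD^\top>0$. Then it has a pH realization if and only if $K<\infty$.
\end{corollary}
\proof
A pH realization gives $M<\infty$, and so $K<\infty$. Conversely, let $K<\infty$. In the minimal case, (a) and the positive real lemma \cite{AndV73} give a solution $\bQ>0$ of (\ref{KYP}).

Let $\bD+\bD^\top>0$. Split the system into an asymptotically stable subsystem with feedthrough $\bD$ and a subsystem $(\bA_2,\bB_2,\bC_2)$ with imaginary spectrum. By \cite[Section 3.2]{BeaMX22}, (\ref{KYP}) has a positive definite solution provided that this is true for the minimal part of the first subsystem and that
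\[
\bA_2^\top\bQ_2+\bQ_2\bA_2=0,\qquad\bQ_2\bB_2=\bC_2^\top
\]
has a solution $\bQ_2>0$. The first requirement follows from the positive real lemma. For the second, let $\tilde\bB_j$ and $\tilde\bC_j$ be the blocks of $\bB_2$ and $\bC_2$ that belong to $i\omega_j$ in an eigenvector basis. By (c), the matrices $\tilde\bB_j$, $\tilde\bC_j^*$, and $\bG_j=\tilde\bC_j\tilde\bB_j\ge0$ have the same kernel. With Moore-Penrose inverses, the matrix
\[
\tilde\bQ_j=\tilde\bC_j^*\bG_j^+\tilde\bC_j+\bI-\tilde\bB_j\tilde\bB_j^+
\]
is therefore positive definite and satisfies $\tilde\bQ_j\tilde\bB_j=\tilde\bC_j^*$. Transforming the direct sum of the $\tilde\bQ_j$ back to the real basis and taking its entrywise real part gives $\bQ_2$.
\eproof

\subsection{A nearby pH system with a bounded transformation}
By Example~\ref{ex:gap}, the assumption in Corollary~\ref{cor:regular} cannot be dropped. Even when it holds, the condition number of the transformation cannot be bounded in terms of $n$ and $K$. Both difficulties disappear after a small change at the ports.

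Let $K<\infty$, so that $\bD+\bD^*\ge0$, and let $0<\epsilon<1$. Take $\tilde\bu=\bu+\epsilon\by$ as the new input and $\tilde\by=\by+\epsilon\bu$ as the new output. With $\bL=(\bI+\epsilon\bD)^{-1}$, the coefficients become
\begin{equation}\label{near}
\tilde\bA=\bA-\epsilon\bB\bL\bC,\qquad\tilde\bB=\bB\bL,\qquad\tilde\bC=(1-\epsilon^2)\bL\bC,\qquad\tilde\bD=(\bD+\epsilon\bI)\bL .
\end{equation}

\begin{theorem}\label{thm:near}
If $K<\infty$ and $0<\epsilon<1$, then the system (\ref{near}) can be brought to pH form by a transformation with $\cond(\bT)\le c\,nK^2/\epsilon$.
\end{theorem}
\proof
We construct a solution of the KYP inequality for (\ref{near}) with
\begin{equation}\label{Qbounds}
\frac\epsilon{2\beta}\,\bI\le\bQ\le\frac{2\beta}\epsilon\,\bI,\qquad\beta=c\,nK^2 .
\end{equation}
Then $\bT=\bQ^{1/2}$ has the required property. Let $\cA$ be the state matrix for the load $\bu=-\by$. By Remark~\ref{rem:shift} and compactness, we may assume that $\bA$ and $\cA$ are asymptotically stable.

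Regard $\ba=(\bu+\by)/\sqrt2$ as the input and $\bb=(\bu-\by)/\sqrt2$ as the output, so that $2\re\bu^*\by=\|\ba\|^2-\|\bb\|^2$. The state matrix is then $\cA$. With $\cY=(\bI+\bG)^{-1}$, the transfer function from $\ba$ to $\bx$ is $\sqrt2\,\cR\bB\cY$, and that from $\bx(0)$ to $\bb$ is $-\sqrt2\,\cY\bC\cR$. The Hermitian part $\Pi$ of $\cY$ equals both $\cY(\bI+\bH)\cY^*$ and $\cY^*(\bI+\bH)\cY$. So (\ref{gram}) shows that the controllability and observability Gramians satisfy $\bW_c,\bW_o\le\beta\bI$. By Theorem~\ref{thm:kappa} there is also a matrix $\bX$ with $\beta^{-1}\bI\le\bX\le\beta\bI$ and $\cA^*\bX+\bX\cA\le0$. Define
\[
V(\bx)=\inf\Big\{\bx_1^*(\bX+\epsilon^{-1}\bW_o)\bx_1+\int_{-\infty}^0\big((1+\epsilon)\|\ba\|^2-\|\bb\|^2\big)\,dt\Big\}.
\]
The infimum is over all splittings $\bx=\bx_1+\bx_2$ and all trajectories that start from the zero state at a finite negative time and reach $\bx_2$ at time $0$.

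On these trajectories $\int\|\bb\|^2\le\int\|\ba\|^2$, because $q\ge0$. So $V$ is the infimum of a nonnegative Hermitian form over the fibers of a surjective linear map, and therefore $V(\bx)=\bx^*\bQ\bx$ for a matrix $\bQ\ge0$. The choice $\bx_2=0$ gives the upper bound in (\ref{Qbounds}). The lower bound follows from $\|\bx_1\|^2\le\beta\,\bx_1^*\bX\bx_1$ and $\|\bx_2\|^2\le\beta\int\|\ba\|^2$.

Given a trajectory on $[0,t]$ and a splitting of $\bx(0)$, continue $\bx_1$ with zero input and $\bx_2$ with the input $\ba$. Their outputs satisfy $\bb=\bb_1+\bb_2$, and the expression in braces increases by at most
\[
\int_0^t\Big((1+\epsilon)\|\ba\|^2-\frac{\|\bb_1\|^2}\epsilon-\|\bb_2\|^2\Big)\,d\tau
\le\int_0^t\Big((1+\epsilon)\|\ba\|^2-\frac{\|\bb\|^2}{1+\epsilon}\Big)\,d\tau .
\]
The last integrand is at most $(1+\epsilon)^2\|\ba\|^2-(1-\epsilon)^2\|\bb\|^2=2\re\tilde\bu^*\tilde\by$. Taking the infimum gives
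\[
V(\bx(t))-V(\bx(0))\le2\re\int_0^t\tilde\bu^*\tilde\by\,d\tau .
\]
Dividing by $t$ and letting $t\to0$, for constant $\tilde\bu$, gives (\ref{KYP}) for the system (\ref{near}).
\eproof

\begin{remark}\label{rem:real}{\rm
If the system and the load are real, then the transformations in Theorems~\ref{thm:kappa} and~\ref{thm:near} can be chosen real. Indeed, the entrywise real part of $\bT^*\bT$ solves the same matrix inequality, and its condition number is not larger.
}\end{remark}

\section{Conclusions}
Without assumptions on minimality or on the feedthrough term, we have shown that the pseudospectra of the system matrices (\ref{osc}) control the behavior of a linear system under all passive loads. They determine the worst transient growth, and the conditioning of pH realizations of all well-posed interconnections with LTI pH loads, up to bounds that are polynomial in $n$ and $K$. The systems for which these quantities are finite form a class strictly larger than the class of systems with a pH realization, and this class is described by three algebraic conditions.

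With regard to the question in \cite{BeaMX22}, we have not parameterized the solutions of (\ref{KYP}). We have shown that $K$ decides their existence for real systems that are minimal or have $\bD+\bD^\top>0$, that it does not bound their condition number, and that it does give such a bound for the nearby system (\ref{near}). It remains open whether $K^2$ can be replaced by $K$ in the bound for $\kappa$. The absolute constants in our proofs are large, and their best values are not known. An efficient method for computing $K$ and an extension to descriptor systems would also be of interest.

\end{document}
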